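# A Short Proof of High-probability Kernel Alignment Regret Bounds for Online Kernel Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit online kernel selection with the hinge loss. The main theorem of Liao and Li asserts that regret $\tilde O((\|f_i^*\|^2+U)\sqrt{K\mathcal A_i})$ against every kernel $\kappa_i$ is attainable, with high probability, in $O(T/K)$ time per round. Here $\mathcal A_i$ is the alignment of $\kappa_i$. We prove this guarantee from one telescoping sum, one supermartingale and the Chernoff bound. The algorithm is ordinary projected gradient descent on a random subsample, combined with exponential weights. The bound has explicit constants and no factor of $\ln T$, and the trade-off between regret and time follows as a corollary. We also show that the original algorithm, as printed, does not satisfy the guarantee, so a change of algorithm is necessary.

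**Keywords:** Model selection · Online learning · Kernel method.

## 1 Introduction

An online kernel learner can only be as good as its kernel. In online kernel selection, the learner has $K$ candidate kernels and receives examples $(\mathbf x_t,y_t)$, $t=1,\dots,T$. It chooses a hypothesis $f_t$ before seeing $y_t$. Let $\mathbb H_i$ be the ball of radius $U$ in the $i$-th RKHS, and let $f_i^*$ minimize the cumulative hinge loss $L_T$ over $\mathbb H_i$. The regret is

$$\mathrm{Reg}_T(\mathbb H_i)=\sum_{t=1}^T\max\{0,1-y_tf_t(\mathbf x_t)\}-L_T(f_i^*).$$

Liao and Li [10] asked whether an efficient algorithm can have regret governed by the alignment $\mathcal A_i$ instead of $T$. Their main result (Theorem 3 and Section 3.4 of [10]) states that, with $O(T/K)$ time per round and probability at least $1-5\delta$, every $i$ satisfies

$$\mathrm{Reg}_T(\mathbb H_i)=\tilde O\Big(\sqrt{KL_T(f_i^*)}+(\|f_i^*\|^2+U)\sqrt{K\mathcal A_i}\,\ln^{3/4}\frac K\delta\Big),\qquad L_T(f_i^*)\le\mathcal A_i. \tag{1}$$

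Their route uses optimistic mirror descent, reservoir sampling with its own concentration lemma, and a variance-reduced gradient estimator. It also assumes a bandit algorithm with a high-probability small-loss bound.

We prove (1) without any of these tools. Two observations replace them.

1. Plain gradient descent already adapts to the alignment. The mean signed feature vector can be subtracted in the analysis, where its contribution telescopes. The algorithm never has to estimate it.
2. A single supermartingale compares the learner's total loss with the loss of each kernel *on its own training rounds*. After the deterministic gradient descent bound is applied, only a sum of independent random variables remains.

We keep the hypotheses of [10], including learning rates tuned with the alignments, and we drop the bandit assumption. Our algorithm differs from their B(AO)$_2$KS. Section 5 shows that the printed B(AO)$_2$KS violates (1), so what can be proved is that (1) is attainable at the stated cost. The whole proof is in Section 3.

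### 1.1 Related work

The problem, the alignment and the use of one uniformly explored kernel per round come from [10]. Our comparison refers to its published text; we have not consulted its supplementary material. Li and Liao later improved the computational cost for a single kernel [8], and proved expected alignment bounds for kernel selection under a memory budget [9]. Both papers use optimistic mirror descent, and [9] also uses a reservoir. We know of no other proof of (1) at cost $O(T/K)$.

Our ingredients have classical sources. Online gradient descent is due to Zinkevich [13]. Hazan and Kale [7] proved variance bounds for linear losses using follow-the-regularized-leader. Subtracting a hint from the gradient is the basic step of optimistic analyses [5, 11], and Lemma 2 takes this step with a constant hint. Predicting from the previous round also appears in [5]. Lemma 3 adapts the small-loss analysis of exponential weights [3, 6] to sampled losses. Such sampling has been studied in label-efficient prediction [4], decoupled bandits [1] and prediction with limited advice [12].

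## 2 Problem Setting

The sequence $\{(\mathbf x_t,y_t)\}_{t\in[T]}$, with $y_t\in\{-1,1\}$, is arbitrary and fixed in advance. This is also implicit in [10], whose learning rates depend on the whole sequence. As there, we assume

$$1\le\kappa_i(\mathbf x,\mathbf x)\le D\le U.$$

Let $\mathcal H_i$ be the RKHS of $\kappa_i$, let $\mathbb H_i=\{f\in\mathcal H_i:\|f\|\le U\}$, and let $\Pi_i$ be the projection onto $\mathbb H_i$. Define

$$z_{t,i}=y_t\kappa_i(\mathbf x_t,\cdot),\qquad \mu_i=\frac1T\sum_{t=1}^Tz_{t,i},\qquad v_{t,i}=\|z_{t,i}-\mu_i\|^2\le4D.$$

The hinge loss of $f\in\mathcal H_i$ is $\ell_t(f)=(1-\langle f,z_{t,i}\rangle)_+$, where $a_+=\max\{a,0\}$. We write $L_T(f)=\sum_t\ell_t(f)$, and $\hat L_T=\sum_t\ell_t(f_t)$ for the learner's loss.

**Definition 1 (Alignment [10]).** With kernel matrix $\mathbf K_i$ and label vector $\mathbf Y$,

$$\mathcal A_i=\sum_t\kappa_i(\mathbf x_t,\mathbf x_t)-\frac1T\mathbf Y^\top\mathbf K_i\mathbf Y=\sum_t\|z_{t,i}\|^2-T\|\mu_i\|^2=\sum_tv_{t,i}.$$

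In particular, $0\le\mathcal A_i\le DT$. Let $i^*$ minimize $\mathcal A_i$, and write $\mathcal A_*=\mathcal A_{i^*}$. Fix $\delta\in(0,1/3)$ and set

$$\Lambda=\ln\frac K\delta\ge1,\qquad B=1+U\sqrt D.$$

Then $0\le\ell_t\le B$ on each $\mathbb H_i$, and $D\le B\le2U^2$. A kernel evaluation costs unit time.

## 3 A High-probability Regret Bound

### 3.1 Warm-up

We start with two deterministic facts about one kernel, and omit its index. The *last-example rule* predicts with $f_1=0$ and $f_t=z_{t-1}\in\mathbb H$.

**Lemma 1.** *We have $\mu\in\mathbb H$ and $L_T(f^*)\le L_T(\mu)\le\mathcal A$. The last-example rule has cumulative loss at most $1+2\mathcal A$.*

*Proof.* First, $\|\mu\|\le\sqrt D\le U$. Expanding the square and using $\|z_t\|\ge1$ gives, for any $g$,

$$\ell_t(g)\le\tfrac12\|z_t-g\|^2+\tfrac12(1-\|g\|^2)_+.$$

For $g=\mu$, sum over $t$ and use $T(1-\|\mu\|^2)\le\mathcal A$. For $g=z_{t-1}$, the second term vanishes and the first is at most $v_t+v_{t-1}$. ∎

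**Lemma 2.** *Let $S\subseteq[T]$, $\eta>0$ and $f_1=0$. Set $f_{t+1}=\Pi(f_t+\eta z_t)$ if $t\in S$ and $\ell_t(f_t)>0$, and $f_{t+1}=f_t$ otherwise. Then every $f\in\mathbb H$ satisfies*

$$\sum_{t\in S}\ell_t(f_t)\le\sum_{t\in S}\Big(\ell_t(f)+\frac\eta2v_t\Big)+\frac{\|f\|^2}{2\eta}+B.$$

*Proof.* Consider a round with an update, and put $d_t=f_{t+1}-f_t$. The optimality condition of the projection gives

$$\langle z_t,f-f_{t+1}\rangle\le\frac1\eta\langle d_t,f-f_{t+1}\rangle=\frac{\|f-f_t\|^2-\|f-f_{t+1}\|^2-\|d_t\|^2}{2\eta}.$$

Young's inequality applied to $\langle z_t-\mu,d_t\rangle$ gives

$$\langle z_t,d_t\rangle\le\frac\eta2v_t+\frac{\|d_t\|^2}{2\eta}+\langle\mu,d_t\rangle.$$

Let $\Phi_t=\frac1{2\eta}\|f-f_t\|^2-\langle\mu,f_t\rangle$. Adding the two inequalities yields

$$\ell_t(f_t)-\ell_t(f)\le\langle z_t,f-f_t\rangle\le\frac\eta2v_t+\Phi_t-\Phi_{t+1}. \tag{2}$$

Sum (2) over the rounds with an update. The potential changes only in these rounds, and the other rounds of $S$ have $\ell_t(f_t)=0$. Finally, $\Phi_1=\|f\|^2/(2\eta)$ and $\Phi_{T+1}\ge-B$. ∎

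### 3.2 A Sampled Gradient Descent Algorithm

To save time, in round $t$ we train only a random set $E_t\subseteq[K]$ of kernels. This set is independent of all earlier draws, and $\mathbb P[i\in E_t]=q\in(0,1]$ for each $i$. Let $S_i=\{t:i\in E_t\}$. For the main theorem, $E_t$ consists of one uniformly drawn index, so $q=1/K$.

**Algorithm 1.**

If $q\mathcal A_*<B\Lambda$, follow the last-example rule with kernel $\kappa_{i^*}$ throughout. Otherwise set

$$\eta_i=\frac1{\sqrt{q\mathcal A_i}}\le1,\qquad\theta=\sqrt{\frac{B\Lambda}{q\mathcal A_*}}\le1,\qquad f_{1,i}=0,\qquad w_{1,i}=1,$$

and do the following for $t=1,\dots,T$.

1. Draw $I_t$ with probabilities $p_{t,i}\propto w_{t,i}$, and predict with $f_t=f_{t,I_t}$.
2. Receive $y_t$ and draw $E_t$.
3. For each $i\in E_t$ with $\ell_t(f_{t,i})>0$, set
$$f_{t+1,i}=\Pi_i(f_{t,i}+\eta_iz_{t,i}),\qquad w_{t+1,i}=w_{t,i}\,e^{-\theta\ell_t(f_{t,i})/B}.$$
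Leave all other hypotheses and weights unchanged.

### 3.3 Regret bound

The next lemma concerns only the weights. It holds for any $\theta>0$ and any hypotheses $f_{t,i}\in\mathbb H_i$ that are determined before round $t$.

**Lemma 3.** *With probability at least $1-\delta$, for all $i\in[K]$,*

$$q\hat L_T\le(1+2\theta)\Big(\sum_{t\in S_i}\ell_t(f_{t,i})+\frac{B\Lambda}\theta\Big).$$

*Proof.* Put $c_{t,i}=\ell_t(f_{t,i})/B$, $m_t=\sum_ip_{t,i}c_{t,i}$, $W_t=\sum_iw_{t,i}$ and $\epsilon=q(1-e^{-\theta})$. By convexity, $a^c\le1+(a-1)c$ for $a>0$ and $c\in[0,1]$. Hence, conditionally on the past,

$$\mathbb E_t\Big[\frac{W_{t+1}}{W_t}\Big]\le1-\epsilon m_t,\qquad\mathbb E_t\big[(1+\epsilon)^{c_{t,I_t}}\big]\le1+\epsilon m_t.$$

The first variable is a function of $E_t$ and the second a function of $I_t$. They are conditionally independent, so their product has conditional mean at most $1$. Iterating gives

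$$\mathbb E\big[W_{T+1}(1+\epsilon)^{\hat L_T/B}\big]\le W_1=K.$$

By Markov's inequality, this variable is at most $K/\delta$ with probability at least $1-\delta$. Use $W_{T+1}\ge w_{T+1,i}$ and take logarithms:

$$\hat L_T\ln(1+\epsilon)\le\theta\sum_{t\in S_i}\ell_t(f_{t,i})+B\Lambda.$$

The claim follows from

$$\frac1{\ln(1+\epsilon)}\le1+\frac1\epsilon\le1+\frac1q\Big(1+\frac1\theta\Big)\le\frac{1+2\theta}{q\theta}.\qquad∎$$

We also need the Chernoff bound. Fix $i$, numbers $a_t\in[0,R]$ and $s\in(0,1]$. With probability at least $1-\delta/K$,

$$\sum_{t\in S_i}a_t\le(1+s)\,q\sum_{t=1}^Ta_t+\frac{R\Lambda}s. \tag{3}$$

Indeed, independence and $e^x-1\le(1+s)x$ on $[0,s]$ give $\mathbb E\exp(\frac sR\sum_{t\in S_i}a_t)\le\exp(\frac sR(1+s)q\sum_ta_t)$. Markov's inequality then gives (3).

**Theorem 1.** *Fix $g_i\in\mathbb H_i$ for each $i$. With probability at least $1-2\delta$, Algorithm 1 satisfies, for all $i\in[K]$,*

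$$\hat L_T-L_T(g_i)\le1+\Big(\frac32\|g_i\|^2+33U\sqrt\Lambda\Big)\sqrt{\frac{\mathcal A_i}q}.$$

*Proof.* If $q\mathcal A_*<B\Lambda$, Lemma 1 gives $\hat L_T\le1+2\mathcal A_*\le1+2\sqrt{B\Lambda\mathcal A_*/q}$, which suffices.

Otherwise fix $i$. Let $(j,f)=(i,g_i)$ if $L_T(g_i)\le\mathcal A_*$, and $(j,f)=(i^*,\mu_{i^*})$ if not. This choice is deterministic. By Lemma 1, in both cases

$$L_T(f)\le\min\{L_T(g_i),\mathcal A_*\},\qquad\mathcal A_j\le\mathcal A_i,\qquad\|f\|^2\le\|g_i\|^2+D. \tag{4}$$

Put $a_t=\ell_t(f)+\frac{\eta_j}2v_{t,j}\in[0,3B]$. Apply Lemma 3, then Lemma 2 with $B\le B\Lambda/\theta$, then (3) with $s=\theta$:

$$\begin{aligned}
\frac{q\hat L_T}{1+2\theta}&\le\sum_{t\in S_j}\ell_t(f_{t,j})+\frac{B\Lambda}\theta\\
&\le\sum_{t\in S_j}a_t+\frac{\|f\|^2}{2\eta_j}+\frac{2B\Lambda}\theta\\
&\le(1+\theta)\,q\Big(L_T(f)+\frac{\eta_j\mathcal A_j}2\Big)+\frac{\|f\|^2}{2\eta_j}+\frac{5B\Lambda}\theta.
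\end{aligned}$$

Over all $i$, we use Lemma 3 once and (3) at most $K$ times. The failure probability is therefore at most $2\delta$.

Since $\theta\le1$, we have $1+2\theta\le3$ and $(1+2\theta)(1+\theta)\le1+5\theta\le6$. Using $L_T(f)\le\mathcal A_*$,

$$\begin{aligned}
\hat L_T-L_T(f)&\le5\theta\mathcal A_*+\frac{15B\Lambda}{q\theta}+3\eta_j\mathcal A_j+\frac{3\|f\|^2}{2q\eta_j}\\
&=20\sqrt{\frac{B\Lambda\mathcal A_*}q}+\Big(3+\frac32\|f\|^2\Big)\sqrt{\frac{\mathcal A_j}q}.
\end{aligned}$$

Conclude with (4) and $20\sqrt{B\Lambda}+3+\frac32D\le33U\sqrt\Lambda$. ∎

### 3.4 Time Complexity Analysis

The last-example rule stores one example and takes $O(1)$ time per round. In the other case, $\Lambda\le q\mathcal A_*/B\le qT$. Taking $a_t=R=s=1$ in (3) shows that, with probability at least $1-\delta$,

$$|S_i|\le2qT+\Lambda\le3qT\qquad\text{for all }i. \tag{5}$$

The hypothesis $f_{t,i}$ has at most $|S_i|$ support vectors. Projection rescales its coefficients, and its norm is maintained through

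$$\|f+\eta z_t\|^2=\|f\|^2+2\eta y_tf(\mathbf x_t)+\eta^2\kappa(\mathbf x_t,\mathbf x_t).$$

So evaluating or updating one hypothesis takes $O(qT)$ time.

Now let $E_t$ be a single uniform index, so that $q=1/K$. Each round involves at most two hypotheses and changes at most one weight. A binary tree of partial sums lets us update that weight and draw $I_t$ in $O(1+\ln K)$ time, and $\ln K\le\Lambda\le T/K$. Theorem 1 with $g_i=f_i^*$ now gives the main result.

**Theorem 2.** *Run Algorithm 1 with one uniformly drawn index per round. With probability at least $1-3\delta$, every round takes $O(\lceil T/K\rceil)$ time and, for all $i\in[K]$,*

$$\mathrm{Reg}_T(\mathbb H_i)\le1+\Big(\frac32\|f_i^*\|^2+33U\sqrt{\ln\frac K\delta}\Big)\sqrt{K\mathcal A_i}.$$

*Moreover, $L_T(f_i^*)\le\mathcal A_i$.*

This establishes (1) for every $U\ge D$, with predictions in $\bigcup_i\mathbb H_i$. It removes the factors of $\ln T$ and lowers the exponent of $\ln(K/\delta)$ from $3/4$ to $1/2$. The additive $1$ cannot be avoided, since the first label is unknown even when $\mathcal A_i=0$. In (1), larger additive terms are absorbed by the $\tilde O$ notation; see Theorem 2 of [10].

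*Remark 1.* The conclusion of [10] asks for regret $O(\|f\|^2\sqrt{\mathcal A})$ at cost $O(\mathcal A)$. For a single kernel with $\mathcal A\ge1$ and $U\ge4\sqrt D$, Lemma 2 provides this deterministically. With $S=[T]$ and $\eta=\mathcal A^{-1/2}$, the regret is at most $\frac12(\|f\|^2+1)\sqrt{\mathcal A}+B$. To count updates, we argue as for the Perceptron [2] and take $f=4\mu$ in (2). We have $\langle z_t,4\mu\rangle\ge2-2v_t$, while $\langle z_t,f_t\rangle<1$ at every update. Summing (2) bounds the number of support vectors by $\frac52\mathcal A+8D\sqrt{\mathcal A}+B$.

## 4 Regret-Performance Trade-off

The trade-off in Theorem 6 of [10] is obtained by changing the sampling rate. Given balancing factors $\beta_i\ge1$, put

$$q_i=\frac1{\beta_i}\sqrt{\frac{\mathcal A_i}{DT}}\le1,\qquad\rho_i=\sqrt{\beta_i}\,(DT\mathcal A_i)^{1/4},\qquad k\in\arg\min_i\rho_i.$$

Note that $q_i\rho_i^2=\mathcal A_i$, so $\mathcal A_i\le\rho_i^2$.

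**Algorithm 2.**

If $\rho_k^2<B\Lambda$, follow the last-example rule with kernel $\kappa_k$. Otherwise all $q_i$ are positive, and we proceed as follows.

1. For each $i$, run an independent copy of Algorithm 1 on the single kernel $\kappa_i$, with rate $q_i$ and confidence parameter $\delta/K$. This leaves $\Lambda$ unchanged.
2. Select among the copies with the exponential weights of Section 3.2, using $E_t=[K]$ and $\theta=\sqrt{B\Lambda}/\rho_k\le1$.

**Corollary 1.** *With probability at least $1-4\delta$, Algorithm 2 takes $O\big(K+\sum_i\beta_i^{-1}\sqrt{T\mathcal A_i}\big)$ time per round and satisfies, for all $i\in[K]$,*

$$\mathrm{Reg}_T(\mathbb H_i)\le3+\Big(\frac92\|f_i^*\|^2+111U\sqrt{\ln\frac K\delta}\Big)\sqrt{\beta_i}\,(DT\mathcal A_i)^{1/4}.$$

The proof is in Appendix A. The additive cost $O(K)$ is also incurred in [10], whose second algorithm evaluates every kernel in every round.

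## 5 Why the Algorithm Must Change

This section is not needed for the proofs above. For each kernel, B(AO)$_2$KS starts from $f'_{0,i}=0$ and computes

$$f_{t,i}=\Pi_i(f'_{t-1,i}-\lambda_i\bar\nabla_{t,i}),\qquad f'_{t,i}=\Pi_i\Big(f'_{t-1,i}-\lambda_i\big[\bar\nabla_{t,i}+K(\nabla_{t,i}-\bar\nabla_{t,i})\mathbb I_{J_t=i}\big]\Big).$$

Here $J_t$ is uniform on $[K]$, and $\nabla_{t,i}=-z_{t,i}\mathbb I_{y_tf_{t,i}(\mathbf x_t)<1}$. The vector $-\bar\nabla_{t,i}$ averages at most $M$ earlier vectors $z_{s,i}$, where $1<M<T$, and $\bar\nabla_{1,i}=0$. A bandit algorithm chooses $I_t$ from the losses of its earlier choices.

For $D=1$, the prescribed rate is

$$\lambda_i=\big(22K(1+M^{-1}\ln(T/M))\,\mathcal A_i\big)^{-1/2}.$$

The two normalizations of the regularizer in [10] differ by a factor of $2$ in the step size. The following result holds for both.

**Proposition 1.** *Take three Gaussian kernels and a constant instance $\mathbf x_t=\mathbf x$. Let the last $n=\lceil\sqrt T\rceil$ labels be $-1$ and the others $+1$. All kernels then have the same alignment $4n(T-n)/T=\Theta(\sqrt T)$ and the same step size $\lambda$. For any $U\in[1,1+\lambda/2]$ and any bandit algorithm, B(AO)$_2$KS has regret $\Omega(T^{3/4}/\sqrt{\ln T})$ with probability tending to $1$ as $T\to\infty$.*

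On this sequence, (1) would give $\tilde O(T^{1/4})$. The cause is that $\nabla_{t,i}=0$ on rounds with zero loss, while $\bar\nabla_{t,i}$ stays large. The estimator therefore keeps perturbing a hypothesis that is already correct. The proof is in Appendix B. It does not concern the second algorithm of [10], which treats these rounds separately.

## 6 Conclusion

High-probability alignment bounds for online kernel selection follow from projected gradient descent and exponential weights on a uniform subsample. The alignment enters through a linear term in the potential, and the sampling rate controls the trade-off between regret and time. As in [10], the parameters depend on the alignments. We have not addressed tuning them online.

## References

1. Avner, O., Mannor, S., Shamir, O.: Decoupling exploration and exploitation in multi-armed bandits. In: ICML (2012)
2. Block, H.D.: The perceptron: A model for brain functioning. I. Reviews of Modern Physics **34**(1), 123–135 (1962)
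3. Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press (2006)
4. Cesa-Bianchi, N., Lugosi, G., Stoltz, G.: Minimizing regret with label efficient prediction. IEEE Transactions on Information Theory **51**(6), 2152–2162 (2005)
5. Chiang, C., Yang, T., Lee, C., Mahdavi, M., Lu, C., Jin, R., Zhu, S.: Online optimization with gradual variations. In: COLT (2012)
6. Freund, Y., Schapire, R.E.: A decision-theoretic generalization of on-line learning and an application to boosting. Journal of Computer and System Sciences **55**(1), 119–139 (1997)
7. Hazan, E., Kale, S.: Extracting certainty from uncertainty: Regret bounded by variation in costs. Machine Learning **80**(2–3), 165–188 (2010)
8. Li, J., Liao, S.: Improved kernel alignment regret bound for online kernel learning. In: AAAI (2023). arXiv:2212.12989
9. Li, J., Liao, S.: Learnability in online kernel selection with memory constraint via data-dependent regret analysis. Journal of Computer Science and Technology, doi:10.1007/s11390-024-2896-z. arXiv:2407.00916
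10. Liao, S., Li, J.: High-probability kernel alignment regret bounds for online kernel selection. In: ECML PKDD (2021)
11. Rakhlin, A., Sridharan, K.: Online learning with predictable sequences. In: COLT (2013)
12. Seldin, Y., Bartlett, P., Crammer, K., Abbasi-Yadkori, Y.: Prediction with limited advice and multiarmed bandits with paid observations. In: ICML (2014)
13. Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: ICML (2003)

## Appendix A. Proof of Corollary 1

If $\rho_k^2<B\Lambda$, Lemma 1 gives $\hat L_T\le1+2\rho_k^2\le1+2\sqrt{B\Lambda}\,\rho_k$, which suffices.

Otherwise fix $i$. Let $(j,f)=(i,f_i^*)$ if $L_T(f_i^*)\le\mathcal A_k$, and $(j,f)=(k,\mu_k)$ if not. By Lemma 1,

$$L_T(f)\le\min\{L_T(f_i^*),\rho_k^2\},\qquad\rho_j\le\rho_i,\qquad\|f\|^2\le\|f_i^*\|^2+D.$$

Apply Lemma 3 with $q=1$, and then Theorem 1 to copy $j$ with comparator $f$:

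$$\begin{aligned}
\hat L_T&\le(1+2\theta)\Big(L_T(f)+1+\big(\tfrac32\|f\|^2+33U\sqrt\Lambda\big)\rho_j+\frac{B\Lambda}\theta\Big)\\
&\le L_T(f_i^*)+3+5\sqrt{B\Lambda}\,\rho_k+\big(\tfrac92\|f\|^2+99U\sqrt\Lambda\big)\rho_i.
\end{aligned}$$

The regret bound follows from $5\sqrt{B\Lambda}+\frac92D\le12U\sqrt\Lambda$. By (5), copy $i$ takes $O(1+q_iT)$ time per round, which gives the time bound.

Lemma 3 fails with probability at most $\delta$. The $K$ applications of Theorem 1 fail with total probability at most $2\delta$, and the $K$ applications of (5) with total probability at most $\delta$. ∎

## Appendix B. Proof of Proposition 1

We have $\lambda\to0$ and $\lambda=\Omega(T^{-1/4}/\sqrt{\ln T})$. Write

$$f'_{t,i}=(U-\lambda h_{t,i})\,\kappa_i(\mathbf x,\cdot),\qquad h_{t,i}\ge0.$$

Consider only rounds $2\le t\le T-n$. In these rounds $\bar\nabla_{t,i}=-\kappa_i(\mathbf x,\cdot)$, so $f_{t,i}(\mathbf x)=U-\lambda(h_{t-1,i}-1)_+$. Since $K=3$,

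$$h_{t,i}=\begin{cases}h_{t-1,i}+2,&\text{if }J_t=i\text{ and }f_{t,i}(\mathbf x)\ge1,\\(h_{t-1,i}-1)_+,&\text{otherwise.}\end{cases}$$

The condition $f_{t,i}(\mathbf x)\ge1$ holds when $h_{t-1,i}\le1$ and fails when $h_{t-1,i}>3/2$. Also $h_{1,i}\le U/\lambda$. Hence $h_{t,i}\le7/2$ for all $i$ and all $t\ge1+U/\lambda$.

Divide the subsequent rounds, up to $T-n$, into $\Theta(T)$ blocks $s+1,\dots,s+11$. Call a block *bad* if

$$(J_{s+1},\dots,J_{s+9})=(2,2,2,2,1,1,1,1,1)\qquad\text{and}\qquad J_{s+10}=I_{s+11}.$$

In a bad block, the first four draws bring the first coordinate of $h$ to $0$. The next five bring the other two coordinates to $0$, and move the first along $0,2,1,3,2,1$. Thus $h_{s+9}=(1,0,0)$. The kernel $J_{s+10}$ then moves to $h\ge2$, and its loss in round $s+11$ is at least $1-(U-\lambda)\ge\lambda/2$. The learner plays this kernel.

The choice $I_{s+11}$ uses only losses from rounds up to $s+10$, and these do not depend on $J_{s+10}$. Each block is therefore bad with conditional probability exactly $3^{-10}$ given the past. By the law of large numbers, $\hat L_T=\Omega(\lambda T)$ with probability tending to $1$. Lemma 1 gives $L_T(f_i^*)\le\mathcal A_i=O(\sqrt T)$, and the claim follows. ∎
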